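# A Cube Root Lower Bound for Saddle Point Algorithms on Well Conditioned Degenerate LP Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider LP problems with $n$ variables, $\|A\|\le1$, and a well scaled strictly complementary saddle point, not necessarily unique. The columns in its support have nonzero singular values at least $\kappa^{-1/2}$, where $\kappa\ge2$. For large $n$, every randomized algorithm that reaches $A$ only through matrix–vector products needs $\Omega(\min\{n,\sqrt\kappa\,n^{1/3}\})$ products to attain accuracy $\kappa^{-1/2}$ on this class. Up to logarithmic factors, $\sqrt\kappa\,n^{1/3}+\kappa$ products suffice if other computation is not charged. The lower bound is therefore sharp up to such factors for $\kappa\le n^{2/3}$.

**Key words** linear programming; saddle point algorithm; degeneracy; lower bound

## Preface

In 1995 Shang, Zhang and Cheng [1] studied a saddle point algorithm for LP, a form of the extragradient method [2] with two step lengths. They proved contraction on a fixed set $B$ of active columns, at a rate given by the extreme nonzero eigenvalues $g_{\min},g_{\max}$ of $A_BA_B^T$. They also asserted that $g_{\min}/g_{\max}$, and not the dimension, governs the iteration count, and that degeneracy is harmless. We ask how near any algorithm based on matrix–vector products can come to having both properties.

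Later bounds for primal–dual methods use Hoffman constants [3, 4]. Xiong's bound [5] is explicit, but it requires a unique optimum and is at least linear in $n$. Liu, Lu and Ge [6] showed that the primal–dual hybrid gradient method eventually fixes its active set even under degeneracy.

The closest lower bounds are of two kinds. For linear equations with $g_{\max}/g_{\min}=\kappa$, randomized algorithms need order $\sqrt\kappa\log(1/\varepsilon)$ products [7, 8, 9]. For matrix games with a simplex player, Kornowski and Shamir [10] proved a deterministic lower bound $\varepsilon^{-2/3}$, and Karmarkar, O'Carroll and Sidford [11] attained it, both up to logarithms. See [12] for packing and covering problems. Our exponent $1/3$ corresponds to the game exponent at $\varepsilon=n^{-1/2}$. The new points are that it persists for a well conditioned active matrix and randomized algorithms, that it is multiplied by $\sqrt\kappa$, and that this product is attained for $\kappa\le n^{2/3}$ without knowing $B$.

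The sections treat: (1) the class of problems, and a slow example for the algorithm of [1]; (2) the lower bound; (3) the search for $B$; (4) the upper bound; and (5) the scope of the results.

## 1 Saddle Point Conditions and the Class of LP Problems

With the signs of [1], the problems are

$$\text{(P)}\quad \max\ c^TX\quad\text{s.t.}\quad AX+b=0,\quad X\ge0,$$

$$\text{(D)}\quad \min\ b^T\lambda\quad\text{s.t.}\quad A^T\lambda+c+S=0,\quad S\ge0 .$$

Here $A$ has order $m\times n$ with $m\le n$. Unmarked norms are Euclidean or spectral, $x_+=\max\{x,0\}$, and $A^\dagger$ is the pseudoinverse.

**Definition.** Let $\kappa,\Delta\ge2$. A problem belongs to $\mathcal P(n,\kappa,\Delta)$ if $\|A\|\le1$ and there is an optimal solution $(X^*,S^*,\lambda^*)$ such that

(a) $1\le X_i^*+S_i^*\le\Delta$ for all $i$, and $\|\lambda^*\|\le\Delta\sqrt n$;

(b) every nonzero eigenvalue of $A_BA_B^T$ is at least $1/\kappa$, where $B=\{i:X_i^*>0\}$.

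The complement of $B$ is denoted by $C$. "Well scaled" means that $\Delta$ is a constant.

**Definition.** A pair $(X,\lambda)$ is an *$\varepsilon$-solution* if

$$\|AX+b\|\le\varepsilon,\qquad X\ge-\varepsilon\mathbf 1,\qquad A^T\lambda+c\le\varepsilon\mathbf 1,\qquad |c^TX-b^T\lambda|\le\varepsilon. \tag{1}$$

An *algorithm* is given $b,c,\kappa,\Delta,\varepsilon$. It learns about $A$ only through exact products of $A$ or $A^T$ with vectors that it chooses adaptively. It may use random numbers and any other computation.

The projected iteration (41′) of [1] is

$$\begin{aligned}\bar\lambda&=\lambda-\rho_1(AX+b),&\bar X&=(X+\rho_1(A^T\lambda+c))_+,\\ \lambda^+&=\lambda-\rho_2(A\bar X+b),&X^+&=(X+\rho_2(A^T\bar\lambda+c))_+ .\end{aligned} \tag{2}$$

**Theorem 1.** For $n\ge3$ there is a problem in $\mathcal P(n,4,2)$ with one constraint on which (2), started at the origin, needs at least $(2n-5)/(4\rho_2)$ iterations to reach a $1/(4n)$-solution.

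*Proof.* Let $r=n-2$, $A=\frac12(1/r,\dots,1/r,1,-1)$, $b=-\frac12$ and $c=-e_{r+1}$. The point $X^*=(2,\dots,2,0,1)$, $\lambda^*=0$ satisfies (a) and (b).

The first $r$ coordinates of an iterate have a common value $u$. Write $x=X_{r+1}$. By (2),

$$ru^+=(ru+\rho_2\bar\lambda/2)_+,\qquad x^+=(x+\rho_2\bar\lambda/2-\rho_2)_+ .$$

Hence $ru^+-x^+\le(ru-x+\rho_2)_+$, and $ru-x\le t\rho_2$ after $t$ iterations.

For $\varepsilon=1/(4n)$, the last two tests in (1) give $x\le(r+1)\varepsilon\le\frac14$. The first test then gives $u\ge\frac12$. Thus $t\rho_2\ge r/2-1/4$. ∎

In this example $g_{\min}=g_{\max}\ge\frac14$, and the step rule of [1] with this $g_{\max}$ gives $\rho_2\le2$.

## 2 A Lower Bound for All Algorithms

A Gaussian matrix has independent standard normal entries. We use three published facts.

(F1) If $G$ is Gaussian of order $N\times N$ and $x>0$ is fixed, then $\Pr(\sqrt N\sigma_{\min}(G)\le x)\to1-e^{-x-x^2/2}$ as $N\to\infty$ [13].

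(F2) For Gaussian $G$ and fixed $P,Q$, we have $\mathbb E\|PGQ\|\le\|P\|\|Q\|_F+\|P\|_F\|Q\|$. If $G$ has order $(N-K)\times N$ with $K,N-K\ge2$, then

$$\mathbb E\|G^\dagger\|_F^2=\frac{N-K}{K-1},\qquad \mathbb E\|G^\dagger\|\le\frac{e\sqrt N}{K}.$$

If $G$ has order $N\times N$, then $\Pr(\|G\|>3\sqrt N)\le e^{-N/2}$ [14, Propositions 10.1–10.3].

(F3) Kashin's theorem [15]: there is an absolute constant $\gamma_0$ such that, for every $N$ and $p=2N$, some $N\times p$ matrix $\Phi$ with $\Phi\Phi^T=I$ represents every vector $a$ as $\Phi\xi$ with $\|\xi\|_\infty\le\gamma_0\|a\|/\sqrt p$. Placing $j$ copies of $\Phi/\sqrt j$ side by side extends this to $p=2Nj$.

The next statement is the hidden corner argument of Braverman, Hazan, Simchowitz and Woodworth [7], written for products on both sides.

**Theorem 2.** Let a deterministic algorithm make $t<N$ products with a Gaussian $N\times N$ matrix $G$ or its transpose. There is a square Gaussian matrix $G_t$ of order $N-t$, independent of the answers, such that $\sigma_{\min}(G)\le\sigma_{\min}(G_t)$ almost surely.

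*Proof.* We reveal more than is asked, and maintain $G=P+UG_jV^T$ after $j$ products. Here $P,U,V$ are determined by the revealed information, $U,V$ have $N-j$ orthonormal columns, and $G_j$ is Gaussian and independent of that information. Initially $G_0=G$.

Suppose $Ga$ is requested. Rotate the columns of $V$ so that $V^Ta$ is a multiple of $e_1$, and reveal the first column of $G_j$. This determines the answer. Rotate the columns of $U$ so that the revealed column is a multiple of $e_1$, and reveal the first row.

By orthogonal invariance, the remaining corner $G_{j+1}$ is Gaussian and independent of everything revealed. The rotated $G_j$ is block triangular, so $G_{j+1}^{-1}$ is a submatrix of its inverse. Thus $\sigma_{\min}(G_j)\le\sigma_{\min}(G_{j+1})$. For a product with $G^T$, exchange rows and columns. ∎

We now build the example. Fix

$$\tau=7300,\qquad\gamma_1=(150\gamma_0\tau)^2 .$$

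Let $K$ be a large integer, let $L$ be an integer with $1\le L\le K^2$, and put $N=KL$. Choose a multiple $p$ of $2N$ with

$$\gamma_1K^3\le p\le(\gamma_1+2)K^3. \tag{3}$$

Let $G$ be Gaussian of order $N\times N$, let $\Phi$ be as in (F3), and let $E$ consist of the last $K$ columns of $I_N$. Define

$$H=\left[\frac{G\Phi}{3\sqrt N}\quad\frac{E}{\sqrt L}\right],\qquad d=\frac{\tau K}{\sqrt L}\,e_1 .$$

The LP problem has $c=0$, variables $X',X''\in\mathbb R^{p+K}$, and constraints

$$\tfrac12\big(H(X'-X'')-d\big)=0,\qquad\tfrac12\big(X'+X''-3\cdot\mathbf 1\big)=0,\qquad X',X''\ge0. \tag{4}$$

The $K$ columns of $E$ repair the small singular values of $G$. Their variables are bounded, however, and we shall see that they are too small to spare the algorithm from solving the Gaussian system.

**Theorem 3.** Let $K$ be sufficiently large, and suppose that $L=1$ or $500L\le\sqrt\kappa$. With probability at least $0.9$, problem (4) belongs to $\mathcal P(2(p+K),\kappa,2)$.

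*Proof.* (1) The constraint matrix satisfies $AA^T=\frac12\operatorname{diag}(HH^T,I)$. By (F2), except with probability $e^{-N/2}$, we have $\|H\|^2\le2$ and so $\|A\|\le1$.

(2) If $L=1$, then $HH^T\succeq I$, so $AA^T\succeq\frac12I$. If $L\ge2$, let $G'$ be the first $N-K$ rows of $G$ and $G''$ the remaining rows. A right inverse of $H$ is

$$\begin{bmatrix}3\sqrt N\,\Phi^TG'^\dagger&0\\-\sqrt L\,G''G'^\dagger&\sqrt L\,I\end{bmatrix}.$$

By (F2) and the independence of $G'$ and $G''$,

$$\mathbb E\sqrt N\|G'^\dagger\|\le eL,\qquad\mathbb E\|G''G'^\dagger\|\le\sqrt{\tfrac{N-K}{K-1}}+e\sqrt L\le(\sqrt2+e)\sqrt L .$$

The right inverse therefore has expected norm at most $14L$. Except with probability $0.04$ its norm is at most $350L$, and then $AA^T\succeq(500L)^{-2}I$.

(3) The number $1/\|G^{-1}e_1\|$ is the distance from the first row of $G$ to the span of the others. It is distributed as the absolute value of a standard normal variable. So $\|G^{-1}e_1\|\le50$ except with probability $0.02$, and then

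$$\|3\sqrt N\,G^{-1}d\|\le150\,\tau K^{3/2}.$$

By (F3) and formula (3), there is $y=(\xi,0)$ with $Hy=d$ and $\|y\|_\infty\le1$. The point $X'=(3\cdot\mathbf 1+y)/2$, $X''=(3\cdot\mathbf 1-y)/2$ is feasible and has all entries in $[1,2]$. With $\lambda^*=0$ and $S^*=0$ it satisfies (a). Since $A_B=A$, it also satisfies (b). ∎

**Theorem 4 (lower bound).** There are absolute constants $\gamma>0$ and $n_0$ with the following property. Let $n\ge n_0$, $\kappa,\Delta\ge2$ and $\varepsilon\le\kappa^{-1/2}$. Suppose an algorithm makes at most $t$ products and, on each problem of $\mathcal P(n,\kappa,\Delta)$, returns an $\varepsilon$-solution with probability at least $1/2$. Then

$$t\ge\gamma\min\{n,\ \sqrt\kappa\,n^{1/3}\}.$$

*Proof.* Take

$$K=\Big\lfloor\Big(\frac n{2\gamma_1+6}\Big)^{1/3}\Big\rfloor,\qquad L=\min\big\{K^2,\ \max\{1,\lfloor\sqrt\kappa/500\rfloor\}\big\}.$$

By (3), problem (4) has at most $n$ variables. Pad it with zero columns of zero cost, giving them $X_i^*=1$. Since $N=KL$ has the order of the asserted bound, it is enough to exclude $t\le N/2-1$.

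Run the algorithm on (4), and put $y=X'-X''$ for its output. Let $\mathcal S$ be the event

$$\|y\|_\infty\le7,\qquad\|Hy-d\|\le2/L. \tag{5}$$

Because $\varepsilon\le1/L\le1$, the tests (1) imply (5). By Theorem 3,

$$\Pr(\mathcal S)\ge0.45. \tag{6}$$

Fix the random numbers of the algorithm so that (6) still holds. One more product decides whether $\mathcal S$ occurs. Add idle products to make the total $\lfloor N/2\rfloor$.

Put $x=1/(10\sqrt{\gamma_1+2})$, and let $\mathcal T$ be the event $\sigma_{\min}(G)\le x/\sqrt N$. The corner in Theorem 2 has order $\lceil N/2\rceil$ and is independent of $\mathcal S$. By (F1), for large $N$,

$$\Pr(\mathcal S\cap\mathcal T)\ge\frac x2\Pr(\mathcal S),\qquad\Pr(\mathcal T)\le2x. \tag{7}$$

Let $u$ be a unit left singular vector for $\sigma_{\min}(G)$. On $\mathcal S\cap\mathcal T$, multiplication of $Hy-d$ by $u^T$ gives

$$\frac{\tau K}{\sqrt L}|u_1|\le\frac{7x\sqrt p}{3N}+\frac{7\sqrt K}{\sqrt L}\|E^Tu\|+\frac2L .$$

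Multiply by $L/\sqrt K$. By (3),

$$\tau\sqrt N|u_1|\le3+7\sqrt L\,\|E^Tu\|. \tag{8}$$

Up to sign, $u$ is uniform on the sphere and independent of $\mathcal T$. Since $\mathbb E\,L\|E^Tu\|^2=1$, the right side of (8) exceeds $73$ with probability at most $0.01$. The density of $\sqrt Nu_1$ is at most $1/\sqrt{2\pi}$, so the left side is at most $73$ with probability at most $0.01$. Hence

$$\Pr(\mathcal S\cap\mathcal T)\le0.02\Pr(\mathcal T).$$

By (7), $\Pr(\mathcal S)\le0.08$. This contradicts (6). ∎

## 3 Application of Adaptive Weights to the LP Lagrangean

In (4) the set $B$ is known. To attain the bound on the whole class, we first locate $B$ approximately.

Say that $z\in\mathcal D$ *$\delta$-solves* a map $\Theta$ on a compact convex set $\mathcal D$ if $\langle\Theta(z),z-z'\rangle\le\delta$ for all $z'\in\mathcal D$. For $\delta=0$, say that $z$ *solves* it. The following estimates for an accelerated gradient step are standard; compare [16].

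**Theorem 5.** Let $f$ be convex with a 1-Lipschitz gradient, and let $0<\theta\le1$. Given $p,v,v^+$, put $y=(1-\theta)p+\theta v$ and $p^+=(1-\theta)p+\theta v^+$.

(a) For every $u$,

$$\begin{aligned}f(p^+)+\tfrac{\theta^2}2\|v^+-u\|^2\le{}&(1-\theta)f(p)+\theta f(u)+\tfrac{\theta^2}2\|v-u\|^2\\&+\theta\langle\nabla f(y)+\theta(v^+-v),\,v^+-u\rangle .\end{aligned} \tag{9}$$

(b) Let $\Lambda$ be affine, with $\langle\Lambda z-\Lambda z',z-z'\rangle\ge\theta^2\|z-z'\|^2$, and let $u$ solve $\nabla f+\Lambda$ on $\mathcal D$. Start at $p=v=v_0\in\mathcal D$, and at each step let $v^+$ solve $z\mapsto\nabla f(y)+\theta(z-v)+\Lambda z$. Then

$$\|v_t-u\|^2\le4\theta^{-2}(1+\theta)^{-t}\|v_0-u\|^2 .$$

*Proof.* (a) Let $l\le f$ be the tangent function at $y$. Smoothness gives

$$f(p^+)\le(1-\theta)l(p)+\theta l(u)+\theta\langle\nabla f(y),v^+-u\rangle+\tfrac{\theta^2}2\|v^+-v\|^2 .$$

Now use $\|v^+-v\|^2+\|v^+-u\|^2=\|v-u\|^2+2\langle v^+-v,v^+-u\rangle$.

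(b) Put $\tilde f(z)=f(z)-f(u)-\langle\nabla f(u),z-u\rangle\ge0$. Adding the inequalities that define $v^+$ and $u$ gives

$$\langle\nabla\tilde f(y)+\theta(v^+-v),v^+-u\rangle\le-\theta^2\|v^+-u\|^2 .$$

By (9) for $\tilde f$, each step divides $\tilde f(p)+(\theta^2/2+\theta^3)\|v-u\|^2$ by at least $1+\theta$. Its initial value is at most $2\|v_0-u\|^2$. ∎

Take a problem in $\mathcal P(n,\kappa,\Delta)$. Treat $X,S,\lambda$ as independent variables, write $z=(X,S,\lambda)$, and set

$$\mathcal D=\{z:\ 0\le X_i,S_i\le\Delta,\ \ X_i+S_i\ge1\text{ for all }i,\ \ \|\lambda\|\le\Delta\sqrt n\},$$

$$r(z)=(AX+b,\ A^T\lambda+c+S),$$

$$F(z)=\big(-2(A^T\lambda+c)-S,\ \ X,\ \ 2(AX+b)\big).$$

Let $r_0,F_0$ be the linear parts of $r,F$. Then $\|r_0\|^2\le2$, the matrix $F_0$ is skew, and $F(z^*)=(S^*,X^*,0)$. Therefore

$$\langle F(z),z-z^*\rangle=S^{*T}X+X^{*T}S=:Q(z). \tag{10}$$

Let $\hat B$ be a guess for $B$, with complement $\hat C$. Number the coordinates of $(X,S)$ by $j=1,\dots,2n$. Let $\mathcal I$ index $(X_C,S_B)$, and let $\hat{\mathcal I}$ index $(X_{\hat C},S_{\hat B})$. For directions $u=(X,S,\lambda)$ and $u'=(X',S',\lambda')$, define a seminorm and a known skew matrix $J$ by

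$$|u|^2=\|r_0u\|^2+\sum_{j\in\mathcal I\cup\hat{\mathcal I}}u_j^2,$$

$$\langle Ju,u'\rangle=\sum_{i\in\hat C}(S_iX_i'-X_iS_i')-\sum_{i\in\hat B}(S_iX_i'-X_iS_i').$$

**Theorem 6.** With $\beta=32\sqrt\kappa$, we have $|\langle(F_0-J)u,u'\rangle|\le\frac\beta2|u||u'|$.

*Proof.* Put $\mathcal E(u,u')=\lambda^TAX'+S_{\hat C}^TX'_{\hat C}$. By the definitions,

$$\langle(F_0-J)u,u'\rangle=2\mathcal E(u',u)-2\mathcal E(u,u').$$

Since $A_B=A_BA_B^\dagger A_B$,

$$\mathcal E(u,u')=(A_B^T\lambda)^TA_B^\dagger(A_BX_B')+(A^T\lambda+S)_C^TX_C'+\big(S_{\hat C}^TX'_{\hat C}-S_C^TX_C'\big).$$

We have $A_B^T\lambda=(A^T\lambda+S)_B-S_B$, $A_BX_B'=AX'-A_CX_C'$ and $\|A_B^\dagger\|\le\sqrt\kappa$. So the first term has absolute value at most $2\sqrt\kappa|u||u'|$. The second has absolute value at most $|u||u'|$.

The third term involves only $i\in B\triangle\hat B$, and both coordinates of such an $i$ lie in $\mathcal I\cup\hat{\mathcal I}$. It too is bounded by $|u||u'|$. Thus $|\mathcal E(u,u')|\le4\sqrt\kappa|u||u'|$. ∎

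The seminorm contains $|B\triangle\hat B|$ coordinates whose positions are unknown. We handle them by raising the weight of any coordinate that moves, an idea taken from Ene, Nguyen and Vladu [17].

**Theorem 7.** Let $1\le q\le n$. On $\mathcal P(n,\kappa,\Delta)$, a deterministic algorithm finds $\hat B$ with $|B\triangle\hat B|<q$ using

$$O\big(\Delta^2\sqrt{\kappa n/q}\,\log^2(n\kappa\Delta)\big)$$

products, with $O(n)$ further operations per product. In particular, $q=1$ gives $B$ exactly.

*Proof.* We show that, within this cost, a guess with at most $q$ errors can be replaced by one with at most $q/2$ errors. Starting from the bound $n$ and summing a geometric series then proves the theorem.

(1) *The iteration.* Put $\eta=q/n$. Let $d_{0,j}=1$ on $\hat{\mathcal I}$, and $d_{0,j}=\eta$ elsewhere. Define symmetric matrices $W_t$ by

$$\|u\|_t^2=u^TW_tu=\|r_0u\|^2+\sum_{j\le2n}d_{t,j}u_j^2+\eta\|\lambda\|^2,$$

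and put $\varphi(z)=\|r(z)\|^2+\sum_jd_{0,j}z_j^2+\eta\|\lambda\|^2$.

Choose $z_0$, $\bar z_t$ and $z_{t+1}$ to $\frac1{16}$-solve on $\mathcal D$, respectively, the maps

$$\nabla\varphi(z),\qquad F(z_t)+(J+\beta W_t)(z-z_t),\qquad F(\bar z_t)+\beta W_t(z-z_t). \tag{11}$$

With $a=\bar z_t-z_t$ and $a'=\bar z_t-z_{t+1}$, update

$$e_{t,j}=\frac{a_j^2+a_j'^2}{2\Delta^2}\in[0,1],\qquad d_{t+1,j}=\min\{1,\ d_{t,j}(1+e_{t,j})\}. \tag{12}$$

(2) *The initial distance.* At most $q$ coordinates of $z^*$ in $\hat{\mathcal I}$ are nonzero, so $\varphi(z^*)\le3q\Delta^2$. Expanding the nonnegative quadratic $\varphi$ at $z_0$ gives

$$\|z_0-z^*\|_0^2\le\varphi(z^*)+\tfrac1{16}\le4q\Delta^2. \tag{13}$$

(3) *One step.* Test the inequality for $\bar z_t$ at $z_{t+1}$, test the inequality for $z_{t+1}$ at $z^*$, and add. Write $m_t=\|a\|_t^2+\|a'\|_t^2$. By (10),

$$Q(\bar z_t)\le\langle(F_0-J)a,a'\rangle+\tfrac\beta2\big(\|z_t-z^*\|_t^2-\|z_{t+1}-z^*\|_t^2-m_t\big)+\tfrac18 .$$

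Let $\mathcal U_t=\{j\in\mathcal I\setminus\hat{\mathcal I}:d_{t,j}<1\}$. By Theorem 6,

$$\langle(F_0-J)a,a'\rangle\le\tfrac\beta4(|a|^2+|a'|^2)\le\tfrac\beta4m_t+\tfrac{\beta\Delta^2}2\sum_{j\in\mathcal U_t}e_{t,j}.$$

By (12) and $|z_{t+1,j}-z_j^*|\le\Delta$,

$$\|z_{t+1}-z^*\|_{t+1}^2\le\|z_{t+1}-z^*\|_t^2+\tfrac12m_t .$$

The terms in $m_t$ cancel, and we obtain

$$Q(\bar z_t)\le\tfrac\beta2\Big(\|z_t-z^*\|_t^2-\|z_{t+1}-z^*\|_{t+1}^2+\Delta^2\sum_{j\in\mathcal U_t}e_{t,j}\Big)+\tfrac18. \tag{14}$$

(4) *Summation.* Fix $j\in\mathcal I\setminus\hat{\mathcal I}$. The product of $1+e_{t,j}$ over the times with $j\in\mathcal U_t$ is at most $2/\eta\le2n$. Since $1+x\ge2^x$ on $[0,1]$, the corresponding $e_{t,j}$ sum to at most $\log_2(2n)$. There are at most $q$ such $j$. By (13) and (14),

$$\sum_{t<T}Q(\bar z_t)\le\tfrac\beta2q\Delta^2\log_2(32n)+\tfrac T8 .$$

Take $T=\lceil4\beta\Delta^2\log_2(32n)\rceil$. The average $z$ of the $\bar z_t$ lies in $\mathcal D$ and has $Q(z)\le q/4$.

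The new guess is $\{i:X_i\ge S_i\}$. Because $X_i+S_i\ge1$, every error contributes at least $\frac12$ to $Q(z)$. So there are at most $q/2$ errors.

(5) *The cost.* Divide the first map of (11) by $4$ and the others by $2\beta$. Each then has the form required by Theorem 5(b), with $\theta^2=\eta/2$ and

$$f(z)=\tfrac14\|r(z)\|^2\quad\text{or}\quad f(z)=\tfrac14\|r_0(z-z_t)\|^2 .$$

The map $\Lambda$ is known after at most one evaluation of $F$. The diameter of $\mathcal D$, and the sizes and Lipschitz constants of the maps on $\mathcal D$, are polynomial in $n\kappa\Delta$. Hence $O(\sqrt{n/q}\,\log(n\kappa\Delta))$ steps give a $\frac1{16}$-solution. A step uses $O(1)$ products, $n$ affine variational inequalities on a fixed polygon, and one projection onto a ball. Multiplying by $2T+1$ gives the stated cost. ∎

## 4 Attainment of the Lower Bound

The next theorem is a variant of the game bound in [11]. It allows any known convex set and a few inequalities without margin. We give a direct proof.

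**Theorem 8.** Let $\mathcal C$ be a known compact convex set of diameter at most $D$, where $D\ge1$. Let $h$ be an affine map into $\mathbb R^n$ whose linear part has norm at most $1$. Suppose some $\zeta^*\in\mathcal C$ has $h(\zeta^*)\ge0$, with at most $q$ entries below $1$, where $q\ge1$. For $0<\varepsilon\le1$, a point $p\in\mathcal C$ with $h(p)\ge-\varepsilon\mathbf 1$ can be found with

$$O\big((D^{2/3}+q)\log((D+q)/\varepsilon)\big)$$

evaluations of $h$ or of the transpose of its linear part.

*Proof.* Keep a set $Y$ of indices whose functions $h_i$ have been read. Reading one costs $O(1)$ evaluations. Put

$$\theta=D^{-2/3},\qquad f_Y(p)=\tfrac12\sum_{i\notin Y}(1-h_i(p))_+^2,\qquad\Psi=f_Y(p)+\tfrac{\theta^2}2\|v-\zeta^*\|^2 .$$

Use the step of Theorem 5, with $v^+$ the projection of $v-\nabla f_Y(y)/\theta$ onto $\mathcal C\cap\{h_i\ge0,\ i\in Y\}$. This set contains $\zeta^*$, and $f_Y(\zeta^*)\le q/2$. By (9),

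$$\Psi^+\le(1-\theta)\Psi+\theta\Gamma,\qquad\Gamma=\tfrac12(q+D^{2/3}). \tag{15}$$

Start with $p=v\in\mathcal C$ and $Y=\emptyset$, so that $\Psi\le q+2D^2$. After

$$T=\big\lceil\theta^{-1}\ln\big((q+2D^2)/\varepsilon\big)\big\rceil$$

steps we have $\Psi\le\Gamma+1$.

From then on, before each step, put into $Y$ every $i$ with $h_i(p)\le0$. Each new index lowers $\Psi$ by at least $\frac12$. Move along the segment from $(p,v)$ to $(p^+,v^+)$, but stop as soon as some $h_i(p)$ with $i\notin Y$ reaches zero. The function $\Psi$ is convex in $(p,v)$. By (15), a move through a fraction $\alpha$ of the segment raises it by at most $\alpha\theta\Gamma$.

Finish when the fractions first sum to at least $T$. Since $\Psi\ge0$,

$$|Y|\le2\big(\Gamma+1+(T+1)\theta\Gamma\big).$$

Every shortened move, except possibly the last, adds an index. So there are at most $T+|Y|+2$ moves, which gives the stated count.

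During these moves, $h_i(p)\ge0$ for $i\notin Y$. A move replaces $p$ by $(1-\alpha\theta)p+\alpha\theta v^+$, where $h_i(v^+)\ge0$ for $i\in Y$. The largest violation is at most $D$ at the outset, so it is at most $De^{-\theta T}\le\varepsilon$ at the end. ∎

**Theorem 9 (upper bound).** Let $0<\varepsilon\le1$. A randomized algorithm finds, with probability at least $2/3$, an $\varepsilon$-solution of any problem in $\mathcal P(n,\kappa,\Delta)$ using

$$O\big(\Delta^2(\sqrt\kappa\,n^{1/3}+\kappa)\log^3(n\kappa\Delta/\varepsilon)\big)$$

products. Its other computation is not counted.

*Proof.* (1) *Separating a sparse vector.* Apply Theorem 7 with $q=\lceil n^{1/3}\rceil$, and write

$$y=(X_{\hat B},\lambda),\qquad w=(X_{\hat C},S_{\hat B}),\qquad h=(X_{\hat B},\,-A_{\hat C}^T\lambda-c_{\hat C}).$$

The primal equations, together with the dual equations on $\hat B$, read $My+M'w+\bar b=0$, where

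$$M=\operatorname{diag}(A_{\hat B},A_{\hat B}^T),\qquad M'=\operatorname{diag}(A_{\hat C},I),\qquad\bar b=(b,c_{\hat B}).$$

At the saddle point, $\|y^*\|\le R:=2\Delta\sqrt n$, and $w^*\in[0,\Delta]^n$ has at most $q$ nonzero entries. Also $h\ge0$ there, with at most $q$ entries below $1$.

The matrices $A_{\hat B}A_{\hat B}^T$ and $A_BA_B^T$ differ by a matrix of rank at most $q$. By interlacing, the former has at most $q$ eigenvalues in $(0,1/\kappa)$. Thus the spectral subspace $U$ of $MM^T$ for this interval has dimension at most $2q$.

(2) *Filtering.* Put $\delta=\varepsilon/(4R\sqrt n)$. A shifted Chebyshev polynomial $\chi$ of degree $\ell=O(\sqrt\kappa\log(1/\delta))$ satisfies

$$\chi(0)=1,\qquad|\chi|\le1\text{ on }[0,1],\qquad|\chi|\le\delta\text{ on }[1/\kappa,1].$$

Let $\psi(x)=(1-\chi(x))/x$. Markov's polynomial inequality gives $0\le\psi\le2\ell^2$ on $[0,1]$. Also $x\psi(x)\le2$, so $\|M^T\psi(MM^T)\|\le2\ell$.

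For $\zeta=(\nu,w)$ define

$$y(\zeta)=\nu-M^T\psi(MM^T)(M\nu+M'w+\bar b),$$

$$\varrho(\zeta)=My(\zeta)+M'w+\bar b=\chi(MM^T)(M\nu+M'w+\bar b). \tag{16}$$

Through $y(\zeta)$ and $w$, the quantities $X$, $\lambda$ and $h$ become affine functions of $\zeta$. Evaluating any of these maps or $\varrho$, or a transposed linear part, costs $O(\ell)$ products.

The point $\zeta^*=(y^*,w^*)$ has $y(\zeta^*)=y^*$ and $\varrho(\zeta^*)=0$. The coefficient of $\nu$ in $y(\zeta)$ is $\chi(M^TM)$. Hence $h$ is 1-Lipschitz for the Euclidean norm

$$\|\zeta\|_\circ^2=2\|\nu\|^2+8\ell^2\|w\|^2 .$$

(3) *Sketching.* Suppose $\|\nu\|\le R$ and $w$ is supported on a set $\Sigma$ of size $q$. By (16), $\varrho(\zeta)$ lies within $\delta R$ of

$$U_\Sigma=U+\chi(MM^T)\operatorname{span}\{\bar b,\ M'e_j:j\in\Sigma\},$$

a subspace of dimension at most $3q+1$.

Let $\Omega$ have $s$ rows and independent random entries $\pm s^{-1/2}$. We use the standard subspace embedding estimate [18]: on a fixed subspace of dimension $j\ge1$, the inequality $\|\Omega x\|\ge\|x\|/2$ holds throughout, except with probability $e^{\gamma_2j-s/\gamma_2}$, where $\gamma_2$ is absolute. There are at most $n^q$ sets $\Sigma$. With $s=O(q\log(2n))$, the inequality therefore holds on every $U_\Sigma$ with probability at least $2/3$. Assume that it does.

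We have $\|\Omega\|\le\sqrt{2n}$. So, for $\zeta$ as above,

$$\Omega\varrho(\zeta)=0\quad\text{implies}\quad\|\varrho(\zeta)\|\le(1+2\sqrt{2n})\,\delta R\le\varepsilon. \tag{17}$$

With $O(s\ell)$ products, read the affine maps $\Omega\varrho$ and $c^TX-b^T\lambda$ completely. Let $\mathcal C$ be the convex hull of all $\zeta$ such that

$$\|\nu\|\le R,\quad w\in[0,\Delta]^n,\quad|\operatorname{supp}w|\le q,\quad\Omega\varrho(\zeta)=0,\quad c^TX=b^T\lambda .$$

This compact set is now known, and it contains $\zeta^*$. By (17) and convexity, every point of $\mathcal C$ has $\|\varrho\|\le\varepsilon$, $w\ge0$ and $c^TX=b^T\lambda$. If it also has $h\ge-\varepsilon\mathbf 1$, it passes all the tests (1).

(4) *Completion.* Apply Theorem 8 in the norm $\|\cdot\|_\circ$, with $D^2=8R^2+16\ell^2q\Delta^2$. Since $(\ell^2q)^{1/3}\le\ell+q$,

$$D^{2/3}+q=O\big(\Delta^{2/3}(n^{1/3}+\ell)\big).$$

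Each evaluation costs $O(\ell)$ products. Adding the costs of Theorem 7 and of the sketch gives the assertion. ∎

## 5 Significant Characteristics of the Bounds

(a) For fixed $\Delta$, $2\le\kappa\le n^{2/3}$ and $n^{-O(1)}\le\varepsilon\le\kappa^{-1/2}$, the optimal number of products is $\sqrt\kappa\,n^{1/3}$ up to logarithmic factors.

(b) The data and the saddle point have norm $O(\Delta\sqrt n)$, so a linear rate independent of the dimension would give $O(\log n)$ iterations for fixed $\kappa,\Delta,\varepsilon$. Theorem 4 excludes this already for $\kappa=\Delta=2$, whatever step lengths, restarts or conjugate directions are used.

(c) Since $n$ products reveal $A$, Theorem 4 is also sharp, up to a constant, for $\kappa\ge n^{4/3}$. The bounds leave a gap for $n^{2/3}\ll\kappa\ll n^{4/3}$. The dependence on $\Delta$ is not claimed to be sharp.

(d) Theorem 9 uses a convex hull over exponentially many supports. It shows how far a lower bound on products can go, and is not a practical method. Theorem 7 uses only linear work per product.

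(e) Condition (b) of the definition concerns the support of a strictly complementary solution. Other active sets, including the supports of other optimal points, may be worse conditioned. The results therefore do not conflict with the contraction on a fixed active set proved in [1].

## PUBLICATIONS

1. Shang Yi, Zhang Guoguang, Cheng Mengjin. A Discussion of the Saddle Point Algorithm for Large Scale LP Problems. Journal of National University of Defense Technology, Vol. 17, No. 1, 1995
2. G. M.orpelevich. The Extragradient Method for Finding Saddle Points and Other Problems. Ekonomika i Matematicheskie Metody, Vol. 12, 1976
3. D. Applegate, O. Hinder, H. Lu, M. Lubin. Faster First-Order Primal-Dual Methods for Linear Programming Using Restarts and Sharpness. arXiv:2105.12715
4. H. Lu, J. Yang. On the Geometry and Refined Rate of Primal-Dual Hybrid Gradient for Linear Programming. arXiv:2307.03664
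5. Z. Xiong. Accessible Complexity Bounds for Restarted PDHG on Linear Programs with a Unique Optimizer. arXiv:2410.04043
6. T. Liu, H. Lu, D. Ge. On Finite Identification in PDHG for Linear Programming. arXiv:2612.41255
7. M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth. The Gradient Complexity of Linear Regression. COLT, 2020
8. M. Dereziński, E. N. Epperly, R. A. Meyer. The Matrix-Vector Complexity of $Ax=b$. arXiv:2602.04842
9. O. Shamir. A Simple Complexity Lower Bound for Solving $Ax=b$. arXiv:2609.10874
10. G. Kornowski, O. Shamir. The Oracle Complexity of Simplex-Based Matrix Games. COLT, 2025
11. I. Karmarkar, L. O'Carroll, A. Sidford. Solving Matrix Games with Near-Optimal Matvec Complexity. Preprint, 2026
12. J. Diakonikolas, G. Kornowski. Nearly-Tight Oracle Complexity of Packing and Covering Linear Programs. arXiv:2611.30805
13. A. Edelman. Eigenvalues and Condition Numbers of Random Matrices. SIAM Journal on Matrix Analysis and Applications, Vol. 9, 1988
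14. N. Halko, P. G. Martinsson, J. A. Tropp. Finding Structure with Randomness. SIAM Review, Vol. 53, 2011
15. Yu. Lyubarskii, R. Vershynin. Uncertainty Principles and Vector Quantization. IEEE Transactions on Information Theory, Vol. 56, 2010
16. P. Tseng. On Accelerated Proximal Gradient Methods for Convex-Concave Optimization. Manuscript, 2008
17. A. Ene, H. L. Nguyen, A. Vladu. Adaptive Gradient Methods for Constrained Convex Optimization and Variational Inequalities. AAAI, 2021
18. T. Sarlós. Improved Approximation Algorithms for Large Matrices via Random Projections. FOCS, 2006
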